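# The Cone of Monge Matrices: A Short Proof by Ascents and Descents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rudolf and Woeginger determined the extremal rays of the cone of nonnegative $m\times n$ Monge matrices, $m,n\ge 2$. We give a short direct proof of their theorem. Once the column minima are subtracted, every row first falls and then rises. The descents supply the lower left blocks of the decomposition, and the ascents supply the upper right blocks.

**Key Words:** Monge matrix, cone, extremal ray, unimodal sequence, traveling salesman problem.

## 1 Introduction

A real $m\times n$ matrix $C=(c_{pq})$ is a *Monge matrix* if

$$c_{pq}+c_{rs}\le c_{ps}+c_{rq}\qquad\text{whenever } p<r \text{ and } q<s. \tag{1}$$

Such cost matrices make many optimization problems easy; see the survey [1]. Rudolf and Woeginger [6] proved that every nonnegative Monge matrix is a nonnegative combination of 0-1 matrices of four kinds: rows, columns, lower left blocks and upper right blocks. For $m,n\ge2$ these span exactly the extremal rays of the cone.

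The difficulty lies in the signs. Summing mixed second differences expresses any Monge matrix through blocks in one corner, together with row and column terms (cf. [1, 5]). But those terms can be negative even when the matrix is nonnegative, so the weight has to be shared between two corners.

In [6] this is achieved by a minimal counterexample. Monotonicity of the row and column minima is used to locate a positive entry with two suitably placed zero neighbors. A block is removed there, and the remainder is shown to be nonnegative and again Monge. Cohen, Cooper, Jeavons and Krokhin [2] treat matrices with infinite entries, also by successive removal. Recently, Erickson and Jones [3, Section 4] gave an explicit decomposition of nonnegative integer Monge matrices, as part of a finer structure theorem indexed by osculating pairs of partitions.

In this note the weight is shared by a single rule: take the positive and negative parts of the increments along each row. This is Jordan's classical splitting of a function into monotone parts. It is justified by one short lemma about a single row, and the theorem then follows by telescoping. There is no induction, no remainder to be checked after removing a block, and no analysis of how the zeros of different rows and columns fit together.

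Passing to a matrix with a zero in every column is a step already present in [6] and [3]. We claim no novelty for it, or for the coefficients, which may coincide with those of [3]. (Our account of [3] rests on its introduction and on parts of its Section 4.) The contribution is the argument in Lemma 2.2 and Theorem 2.3. The other statements are derived along the lines of [6], and are included to make the treatment complete.

## 2 The Cone of Monge Matrices

Throughout, $m,n\ge2$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let $[P]$ be $1$ if $P$ holds and $0$ otherwise. In the notation of [6], let $\mathscr M$ consist of the $m\times n$ matrices

$$\begin{aligned}
H^{(i)}_{pq}&=[p=i] &&(1\le i\le m),\\
V^{(j)}_{pq}&=[q=j] &&(1\le j\le n),\\
L^{(ij)}_{pq}&=[p\ge i]\,[q\le j] &&(2\le i\le m,\ 1\le j\le n-1),\\
R^{(ij)}_{pq}&=[p\le i]\,[q\ge j] &&(1\le i\le m-1,\ 2\le j\le n).
\end{aligned}$$

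Rearranging (1) gives the following.

**Observation 2.1:** *A matrix is Monge if and only if, for all $p<r$, row $p$ minus row $r$ is a nondecreasing sequence.* □

In particular, the members of $\mathscr M$ are Monge, and subtracting a constant from a column preserves the Monge property.

**Lemma 2.2:** *Let $B$ be a nonnegative Monge matrix with a zero in every column. Then each row of $B$ is nonincreasing up to some position and nondecreasing from there on.*

*Proof:* Otherwise some row $p$ has a strict ascent and later a strict descent. Taking a largest entry between them, we get $s<q<t$ with $b_{ps}<b_{pq}>b_{pt}$. Subtract from row $p$ a row that has a zero in column $q$. The entry at $q$ is unchanged, and the entries at $s$ and $t$ do not increase. So the difference of these two rows is not monotone, contrary to Observation 2.1. □

**Theorem 2.3:** (Rudolf and Woeginger [6]) *Every Monge matrix $C$ can be written as*

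$$C=\sum_i\kappa_iH^{(i)}+\sum_j\lambda_jV^{(j)}+\sum_{i,j}\mu_{ij}L^{(ij)}+\sum_{i,j}\nu_{ij}R^{(ij)}, \tag{2}$$

*where $\lambda_j$ is the minimum of column $j$ and all $\kappa_i,\mu_{ij},\nu_{ij}$ are nonnegative. In particular, if $C$ is nonnegative, then so are all the coefficients.*

*Proof:* Put $b_{pq}=c_{pq}-\lambda_q$ and $\kappa_p=\min_q b_{pq}\ge0$, and let $d_{pj}=b_{p,j+1}-b_{pj}$ for $1\le j<n$. By Lemma 2.2, row $p$ of $B$ falls to $\kappa_p$ and then rises. Hence each entry equals $\kappa_p$, plus the descents to its right, plus the ascents to its left:

$$b_{pq}=\kappa_p+\sum_{j\ge q}d_{pj}^-+\sum_{j<q}d_{pj}^+ . \tag{3}$$

By (1) we have $d_{1j}\ge d_{2j}\ge\dots\ge d_{mj}$, so the numbers

$$\mu_{ij}=d_{ij}^--d_{i-1,j}^-\quad(i>1),\qquad \nu_{i,j+1}=d_{ij}^+-d_{i+1,j}^+\quad(i<m)$$

are nonnegative. A zero in column $j$ of $B$ gives some $d_{rj}\ge0$, and a zero in column $j+1$ gives some $d_{r'j}\le0$. Thus $d_{1j}^-=d_{mj}^+=0$, and telescoping yields

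$$d_{pj}^-=\sum_{i=2}^{p}\mu_{ij},\qquad d_{pj}^+=\sum_{i=p}^{m-1}\nu_{i,j+1}.$$

Substituting into (3) and adding $\lambda_q$ gives the $(p,q)$ entry of (2). □

For example, (3) produces the splitting

$$\begin{pmatrix}0&0&3&5\\2&1&2&3\\5&3&0&0\end{pmatrix}
=\begin{pmatrix}0&0&0&0\\1&1&1&1\\0&0&0&0\end{pmatrix}
+\begin{pmatrix}0&0&0&0\\1&0&0&0\\5&3&0&0\end{pmatrix}
+\begin{pmatrix}0&0&3&5\\0&0&1&2\\0&0&0&0\end{pmatrix}.$$

The three summands are $H^{(2)}$, $\ L^{(21)}+L^{(31)}+3L^{(32)}$, and $2R^{(13)}+R^{(23)}+R^{(14)}+R^{(24)}$.

Extremality now follows by comparing supports.

**Theorem 2.4:** (Rudolf and Woeginger [6]) *The extremal rays of the cone of nonnegative $m\times n$ Monge matrices are precisely the rays spanned by the $m+n+2(m-1)(n-1)$ members of $\mathscr M$.*

*Proof:* By Theorem 2.3, $\mathscr M$ generates the cone, so every extremal ray contains a member of $\mathscr M$. For the converse, we mark a cell in the support of each $M\in\mathscr M$ such that no other member whose support lies inside that of $M$ covers this cell.

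- For $L^{(ij)}$ mark $(i,j)$. Only lower left blocks avoid both the first row and the last column, and a lower left block covering $(i,j)$ covers the whole support of $L^{(ij)}$.
- For $H^{(i)}$ mark $(i,1)$ if $i<m$, and $(m,n)$ if $i=m$. The only other members supported in a single row are upper right blocks in row $1$, which miss $(1,1)$, and lower left blocks in row $m$, which miss $(m,n)$.

The cases of $R^{(ij)}$ and $V^{(j)}$ follow by transposition.

Now let $M=X+Y$ with $X,Y$ in the cone, and expand $X$ and $Y$ by Theorem 2.3. Every member used has its support inside that of $M$. The marked cell shows that the total coefficient of $M$ is $1$, so all other coefficients vanish. Hence $X$ and $Y$ are multiples of $M$. □

The two further characterizations in [6] come from the identity

$$L^{(ij)}=R^{(i-1,j+1)}+\sum_{p\ge i}H^{(p)}-\sum_{q>j}V^{(q)}, \tag{4}$$

which is $xy=(1-x)(1-y)+x-(1-y)$ with $x=[p\ge i]$ and $y=[q\le j]$. For $m=n$, set $S^{(i)}=H^{(i)}+V^{(i)}$ and $T^{(ij)}=L^{(ij)}+R^{(ji)}$.

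**Theorem 2.5:** (Real and symmetric Monge matrices [6])

(i) *Every Monge matrix is a real combination of the $V^{(j)}$ plus a nonnegative combination of the $H^{(i)}$ and $R^{(ij)}$.*

(ii) *Every symmetric Monge matrix is a real combination of the $S^{(i)}$ plus a nonnegative combination of the $T^{(ij)}$ with $j<i$.*

*Proof:* For (i), substitute (4) into (2). For (ii), average (2) with its transpose. This gives a real combination of the $S^{(i)}$ plus a nonnegative combination of the $T^{(ij)}$. The terms with $i\le j$ are removed by the identity $T^{(ij)}=T^{(j+1,i-1)}+\sum_{p=i}^jS^{(p)}$, which is (4) added to its transpose. □

## 3 Applications

The main application in [6] is Supnick's theorem on the traveling salesman problem. A *tour* is a Hamiltonian cycle on the cities $1,\dots,n$, where $n\ge3$. Its cost under a symmetric matrix $C$ is the sum of $c_{xy}$ over its edges $\{x,y\}$. Let

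$$\sigma=\langle1,3,5,\dots,6,4,2\rangle,\qquad \tau=\langle n,2,n-2,4,\dots,n-3,3,n-1,1\rangle .$$

Precisely, $\tau$ arises from the list $1,\dots,n$ by exchanging $k$ and $n+1-k$ for every odd $k\le n/2$. Consequently

$$n\le x+y\le n+2\qquad\text{for every edge }\{x,y\}\text{ of }\tau. \tag{5}$$

The argument below for $\sigma$ is that of [6]. The case of $\tau$ is not written out there; a proof by counting edges across cuts appears in Falconi [4, Appendix D].

**Theorem 3.1:** (Supnick [7]) *For every symmetric $n\times n$ Monge matrix with $n\ge3$, the tour $\sigma$ has minimum cost and the tour $\tau$ has maximum cost.*

*Proof:* Every tour costs $2$ under $S^{(i)}$. By Theorem 2.5(ii), it therefore suffices to treat $T^{(ij)}$ with $j<i$. The cost of a tour is then its number of edges between the disjoint sets $I=\{1,\dots,j\}$ and $K=\{i,\dots,n\}$. Put $a=|I|$, $b=|K|$ and $g=n-a-b$.

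*Minimum.* A tour consists of two internally disjoint paths from $1$ to $n$. Each contains an edge between $I$ and $K$ or one of the $g$ remaining cities. So the cost is at least $(2-g)^+$. In $\sigma$ both paths are increasing, with steps of length at most $2$. Its cost is therefore $2$, $1$ or $0$ according as $g=0$, $g=1$ or $g\ge2$.

*Maximum.* We use only property (5), which is invariant under the relabeling $x\mapsto n+1-x$. So we may assume $a\le b$. Every tour costs at most $2a$. In $\tau$, a neighbor $y$ of $x\in I$ satisfies $y\ge n-x\ge n-a\ge n-b$, and thus lies in $K$ unless $x=a=b$ and $y=n-a$. If this exception does not occur, $\tau$ costs $2a$. If it does, $\tau$ costs $2a-1$, and $n\ne2a$ because $x\ne y$. In that case no tour costs $2a$, since such a tour would have no edge leaving the proper subset $I\cup K$. □

## 4 Conclusion

The decomposition of nonnegative Monge matrices rests on one fact: after the column minima are subtracted, no row has a peak. The resulting formulas use only comparisons and subtractions. They give all the coefficients in (2) in $O(mn)$ operations, and the coefficients are integers when $C$ is integral.

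Because the proof takes differences of entries, it needs the entries to be finite, as they are in [6]. It would be interesting to have an equally direct argument for the matrices with infinite entries considered in [2].

## References

[1] Burkard RE, Klinz B, Rudolf R (1996) Perspectives of Monge properties in optimization. Discrete Applied Mathematics 70:95–161

[2] Cohen D, Cooper M, Jeavons P, Krokhin A (2004) A maximal tractable class of soft constraints. Journal of Artificial Intelligence Research 22:1–22

[3] Erickson WQ, Jones NB (2026) A lattice path model for the volume of the Monge polytope. arXiv:2609.09508

[4] Falconi M (2026) Exact global bounds for minimum central circles with prescribed integer radii. arXiv:2607.28654

[5] Gaubert S, Niv A (2016) Tropical totally positive matrices. arXiv:1606.00238

[6] Rudolf R, Woeginger GJ (1995) The cone of Monge matrices: Extremal rays and applications. ZOR – Mathematical Methods of Operations Research 42:161–168

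[7] Supnick F (1957) Extremal Hamiltonian lines. Annals of Mathematics 66:179–201
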